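# A Subexponential Bound for Memoryless Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Iteration (PI) solves a Markov Decision Problem (MDP) by repeatedly switching some states to improving actions. The classical switching rules, including Howard's, the randomised rule of Mansour and Singh, and their batch-switching relatives, are *memoryless*: they consult only the current policy and its set of improving actions. On general $n$-state MDPs, every published bound for such a rule is exponential in $n$, even with two actions. Subexponential bounds have been known since the 1990s, but only for rules that carry a recursion stack from one iteration to the next.

We show that this memory is unnecessary. We give an explicit memoryless randomised rule that solves every $n$-state, $k$-action MDP in $2^{\sqrt n\,\mathrm{polylog}(nk)}$ expected iterations. Up to the polylogarithmic factor in the exponent, this matches the Random-Facet family. The rule runs in polynomial time per iteration and switches only $\mathrm{polylog}(nk)$ states at a time. Its bound also holds for Acyclic Unique Sink Orientations. As a consequence, we obtain the existence of a deterministic memoryless rule with a bound of the same form on all MDPs.

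## 1 Introduction

A Markov Decision Problem (MDP) [Puterman, 1994] consists of states $S$, actions $A$, transition probabilities $P$, rewards $R$, and a discount factor $\gamma\in[0,1)$. Taking action $a$ in state $s$ leads to state $s'$ with probability $P(s,a,s')$ and earns $R(s,a,s')$. A *policy* $\pi:S\to A$ selects an action for each state. Its *value* $V^\pi(s)$ is the expected discounted reward collected when starting from $s$. The planning problem asks for a policy that maximises the value of every state.

Policy Iteration (PI) [Howard, 1960] finds such a policy by local search. Each iteration identifies the actions that improve on the current policy, and a *switching rule* decides which of them to adopt. Since Mansour and Singh [1999], a sequence of papers has sought rules that need few iterations, as a function of the number of states $n$ and the number of actions $k$ alone. Our starting point is the analysis of randomised rules by Taraviya and Kalyanakrishnan [2019].

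The rules in this line of work remember nothing about earlier iterations, so each defines a Markov chain on policies. Successive analyses have lowered the base of an exponential bound. In contrast, the Random-Facet algorithm is subexponential, but it must remember which states it has temporarily frozen, and in which order. Can a rule without memory be subexponential too?

We answer this question in the affirmative. The argument rests on a fact that is central to earlier analyses: few policies have few improvable states. It has previously been used to show that a random switch skips many policies. We use it to show that a rule usually has enough choice to record a short message in the policy it moves to. We then design a recursion that can survive on such messages.

Section 2 describes PI, and Section 3 reviews earlier bounds. Section 4 presents the recursion, Section 5 shows how to write in a policy, and Section 6 combines the two. Section 7 concludes.

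## 2 Policy Iteration

Let $S=\{1,\dots,n\}$ and $A=\{0,\dots,k-1\}$, with $n,k\ge2$. Let $\Pi=A^n$ be the set of policies, and put $\lambda=\lceil\log_2(2nk)\rceil$. The action values of $\pi\in\Pi$ are

$$Q^\pi(s,a)=\sum_{s'\in S}P(s,a,s')\bigl(R(s,a,s')+\gamma V^\pi(s')\bigr).$$

We break ties as Taraviya and Kalyanakrishnan [2019] do. Action $a$ is *improving* at $s$ if $Q^\pi(s,a)>V^\pi(s)$, or if equality holds and $a<\pi(s)$. We write $T^\pi(s)$ for the set of these actions and $T^\pi$ for the list of all $n$ sets. State $s$ is *improvable* if $T^\pi(s)\ne\emptyset$. A policy with no improvable state is optimal. At any other policy, PI performs a *switch*: it picks a non-empty set of improvable states and gives each an improving action.

We need the Policy Improvement Theorem in the following standard form.

**Theorem 1.** *There is a total order $\prec$ on $\Pi$ such that for distinct $\pi,\pi'\in\Pi$:*

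1. *if $\pi'(s)\in T^\pi(s)$ wherever the two policies differ, then $\pi\prec\pi'$;*
2. *if $\pi'(s)\notin T^\pi(s)$ wherever they differ, then $\pi'\prec\pi$.*

*Proof.* Order policies by $\sum_sV^\pi(s)$, placing the lexicographically smaller policy higher in a tie. Let $\Delta(s)=Q^\pi(s,\pi'(s))-V^\pi(s)$, and let $P_{\pi'}$ be the transition matrix of $\pi'$. Then $V^{\pi'}-V^\pi=\sum_{i\ge0}(\gamma P_{\pi'})^i\Delta$.

In case 1 we have $\Delta\ge0$. If $\Delta\neq0$, the sum of values increases. If $\Delta=0$, the values are unchanged and every changed action has become smaller. Case 2 is symmetric. □

**Definition 2.** *A switching rule is* memoryless *if the distribution of its switch is a function of $(\pi,T^\pi)$ alone.*

Such a rule has no access to the history, the iteration number, past random choices, or the numerical data of the MDP.

The same definition applies to Acyclic Unique Sink Orientations (AUSOs). Join two strings in $A^n$ if they differ in one position. An AUSO is an acyclic orientation of this grid in which every subgrid has exactly one sink, and $T^\pi$ lists the edges leaving $\pi$. Every subgrid then also has exactly one source [Gärtner *et al.*, 2008].

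Theorem 1 holds for any topological order of an AUSO. Indeed, $\pi$ is the source of the subcube spanned by $\pi$ and $\pi'$ in case 1, and its sink in case 2. Until Section 6.2, Theorem 1 is the only property of MDPs that we use.

## 3 Related Work and Contributions

All upper bounds below depend only on $n$ and $k$. For randomised rules, they concern the expected number of iterations in the worst case.

**Howard's PI and batch-switching.** Howard's rule switches every improvable state and takes $O(k^n/n)$ iterations [Mansour and Singh, 1999]. Restricting switches to batches gives $O(1.6479^n)$ for $k=2$ [Kalyanakrishnan *et al.*, 2016a]. Gupta and Kalyanakrishnan [2017] extend this to roughly $k^{0.7207n}$.

**Randomised PI.** Mansour and Singh [1999] switch a random subset of the improvable states and obtain $O(2^{0.78n})$ for $k=2$. Hansen *et al.* [2014], who call this rule Random-Jump, lower the bound to $(3/2)^n$. To our knowledge, this is the best published bound for a memoryless rule. Taraviya and Kalyanakrishnan [2019] obtain $1.6001^n$ for a randomised batch-switching rule, and $(O(\sqrt{k\log k}))^n$ for two $k$-action rules. Another memoryless rule achieves $(2+\ln(k-1))^n$ [Kalyanakrishnan *et al.*, 2016b].

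**Rules with memory.** Random-Facet [Kalai, 1992; Matoušek *et al.*, 1996] takes at most $e^{2\sqrt n}$ iterations on binary AUSOs [Gärtner, 2002]. The best current bounds in this family are $e^{\sqrt{(2+o(1))n}}$ for $k=2$ [Hansen and Zwick, 2026] and $e^{O(\sqrt{n\log k})}$ in general [Zwick, 2026]. The recent strongly polynomial algorithm for linear programming [OpenAI, 2026] also solves MDPs. It works with their numerical data, and so gives no rule of the kind in Definition 2.

**Lower bounds.** Several memoryless rules are known to be slow. Simple PI is exponential on MDPs [Melekopoglou and Condon, 1994], Howard's PI is exponential on AUSOs [Schurr and Szabó, 2005], and Random-Edge is superpolynomial on MDPs [Friedmann *et al.*, 2011]. On AUSOs, every algorithm needs $n^{\Omega(\log n)}$ evaluations [Baligács *et al.*, 2026].

**Our contributions.** (1) We give a memoryless randomised rule, Self-Recording PI (SRPI), that takes $2^{\sqrt n\,\mathrm{polylog}(nk)}$ expected iterations on every MDP and every AUSO (Theorem 11). (2) We deduce, non-constructively, that some deterministic memoryless rule has a bound of the same form on every MDP (Theorem 12).

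Three ingredients are borrowed. Counting policies with few improvable states goes back to Mansour and Singh [1999]. Making progress by sampling among many candidate faces is the idea behind the algorithms of Kalai [1992] and Gärtner [1995]. Writing a message when only some positions can be changed is the problem of memory with defective cells [Kuznetsov and Tsybakov, 1974].

These ingredients do not directly make Random-Facet memoryless. That algorithm solves subproblems exactly, and near the end of a subproblem there are too few improvable states to carry a message. Our recursion abandons each subproblem while it can still write. The main work is to show that it remains subexponential.

## 4 An Upper Bound for Unfinished Subproblems

For $X\subseteq S$, an *$X$-face* is a set of policies obtained by fixing the actions outside $X$. The following is the structural lemma of Taraviya and Kalyanakrishnan [2019], applied within a face; see also Gärtner *et al.* [2008].

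**Lemma 3.** *For every integer $m\ge0$, an $X$-face contains at most $(nk)^m$ policies that have at most $m$ improvable states in $X$.*

*Proof.* Suppose $\pi$ and $\pi'$ lie in the face and $|T^\pi(s)|=|T^{\pi'}(s)|$ for all $s\in X$. For each such $s$, the set $T^{\pi'}(s)\cup\{\pi'(s)\}$ is larger than $T^\pi(s)$, so it has an element $\pi''(s)\notin T^\pi(s)$. These elements define a policy $\pi''$ in the face. Theorem 1 gives $\pi'\preceq\pi''\preceq\pi$. By symmetry, $\pi=\pi'$.

Thus a policy in the face is determined by the vector $(|T^\pi(s)|)_{s\in X}$. A vector with at most $m$ non-zero entries can be specified by $m$ pairs from $S\times\{0,\dots,k-1\}$. □

### 4.1 The Procedure CLIMB

Let $q=\lceil\sqrt n\rceil$ and $[q]=\{1,\dots,q\}$. Divide $S$ into *blocks* $B_1,\dots,B_q$, each an interval of at most $q$ states. For $J\subseteq[q]$, write $B_J=\bigcup_{j\in J}B_j$ and $J-j=J\setminus\{j\}$. Let $t\ge1$ be an integer, to be fixed in Section 6.

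**Definition 4.** *A block is* rich *at $\pi$ if it contains at least $t$ improvable states. The policy $\pi$ is* $J$-rich *if some block $B_j$ with $j\in J$ is rich. It is* $J$-small *if $B_J$ contains fewer than $t$ improvable states.*

A policy may be neither $J$-small nor $J$-rich, but it cannot be both. Set

$$N=(nk)^t,\qquad \ell^*=q\lambda,\qquad H=q+\ell^*,\qquad K=4q^4N^3,\qquad \eta=\frac1{36H^2K}.$$

By Lemma 3, each $B_J$-face contains at most $N$ policies that are $J$-small, and at most $N^q$ that are not $J$-rich.

The procedure below updates a global policy $\pi$. To "switch inside $X$" means to perform one switch involving at most $t$ states, all in $X$. The switch may otherwise be *any* function of the history. We shall later use this freedom for writing.

```
CLIMB(J, ℓ)            // called only when π is not J-small
 1  if ℓ = 0 then
 2      repeat switch inside B_J until π is J-small or J-rich
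 3      return
 4  loop
 5      CLIMB(J, ℓ − 1)
 6      if π is J-small then return
 7      with probability η, return
 8      draw j uniformly from the rich blocks in J; switch inside B_j
 9      while π is not (J − j)-small do
10          CLIMB(J − j, ℓ)
11          if π is not (J − j)-small then, with probability η², return
12      if π is J-small then return
```

We take $0\le\ell\le\ell^*$. The *height* of a call is $h=|J|+\ell\le H$, and both kinds of subcall have height $h-1$. A pass through lines 5–12 is a *round*. During lines 9–11, block $B_j$ is *frozen*.

By induction on height, every call performs at least one switch, stays in its $B_J$-face, and returns a policy that is $J$-small or $J$-rich. In particular, line 8 always finds a rich block. Since switches ascend the order $\prec$, every call terminates, and would do so even without lines 7 and 11.

All statements about a call below hold conditionally on any history preceding it.

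### 4.2 Analysis

**Lemma 5.** *A call of height $h$ performs at most $\Lambda_h=2N^q(2/\eta^2)^h$ switches in expectation. The same bound holds for the remainder of a call after one of its own switches or subcalls has finished.*

*Proof.* If $\ell=0$, every policy visited, other than the first and last, fails to be $J$-rich. Hence there are at most $N^q+1$ switches.

Let $\ell\ge1$. In expectation, at most $1/\eta$ further rounds begin, and at most $1/\eta^2$ coins are tossed at line 11. Every execution of line 10 is followed by a toss, with at most one exception per round. Counting a round already in progress, the expected number of subcalls and line-8 switches is at most

$$1/\eta^2+3(1/\eta+1)\le2/\eta^2.$$

By induction, each costs at most $\Lambda_{h-1}$ in conditional expectation. □

It remains to show that the random returns do not prevent progress. We prove that a call either reaches a $J$-small policy or returns a policy that is hard to predict.

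**Definition 6.** *A* pattern *is a pair $(j,u)$ with $u\in A^{B_j}$. The patterns of $\pi$ in $J$ are the pairs $(j,\pi|_{B_j})$ with $j\in J$; those on rich blocks are its* rich patterns. *A set $Y$ of patterns* $J$-traps *$\pi$ if $\pi$ is $J$-rich and all its rich patterns in $J$ belong to $Y$.*

**Lemma 7.** *Let $Y$ be a set of fewer than $2^\ell$ patterns, fixed before a call CLIMB$(J,\ell)$ of height $h$. The probability that $Y$ $J$-traps the returned policy is at most $h/(2H)$.*

*Proof.* We induct on height. If $\ell=0$, then $Y$ is empty and traps nothing. Let $\ell\ge1$ and $\tau=(h-1)/(2H)$. Line numbers refer to this call and not to its subcalls.

Let $\alpha$ and $\beta$ be the expected numbers of executions of lines 5 and 10. Let $\alpha_0$ and $\beta_0$ be the expected numbers of tosses at lines 7 and 11. At most one toss causes a return, so $\eta\alpha_0+\eta^2\beta_0\le1$. We also have $\alpha\le\alpha_0+1$, $\beta\le\beta_0+\alpha$, and $\alpha\le1/\eta$. Therefore

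$$\eta\alpha+\eta^2\beta\le1+2\eta.\tag{1}$$

Lines 6 and 12 return $J$-small policies, which are not trapped. The probability we must bound is thus $\eta\alpha^*+\eta^2\beta^*$, where $\alpha^*$ and $\beta^*$ are the expected numbers of tosses at lines 7 and 11 made while $Y$ $J$-traps the current policy.

*Tosses at line 11.* At such a toss the policy is $(J-j)$-rich. If $Y$ $J$-traps it, then $Y$ also $(J-j)$-traps it. The induction hypothesis for line 10 gives

$$\beta^*\le\tau\beta.\tag{2}$$

*Tosses at line 7.* Condition on the history at the start of a round. Let $x$ be the current policy and $y$ the random result of line 5. Call a pattern *heavy* if it is a pattern of $y$ in $J$ with probability greater than $\delta=q/2^{\ell-1}$, and *light* otherwise. Since $y$ has at most $q$ patterns, fewer than $2^{\ell-1}$ patterns are heavy. By induction, the heavy patterns $J$-trap $y$ with probability at most $\tau$.

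Let $e$ be the conditional probability that $y$ has a rich pattern in $J$ that is light and belongs to $Y$. Then $Y$ $J$-traps $y$ with probability at most $\tau+e$. Summing over the rounds that begin,

$$\alpha^*\le\tau\alpha+\mathbb E\Bigl[\sum e\Bigr].\tag{3}$$

*Bounding the sum.* Call a round *fruitful* if $y$ is $J$-rich and the pattern $(j,y|_{B_j})$ drawn at line 8 is light and belongs to $Y$. Let $z$ be the policy at which the loop of lines 9–11 ends. If a coin cuts the round short, define $j$ and $z$ by continuing the round hypothetically, ignoring the coins of this call. This affects only the last round. With this convention, the conditional probability $f$ of a fruitful round is at least $e/q$.

Let $E$ be the set of policies $v$ in the $B_J$-face of the call with the following property: for some $(j,u)\in Y$ with $j\in J$, the policy $v$ is $(J-j)$-small and $v|_{B_j}$ differs from $u$ in at most $t$ positions. The set $E$ is the same for all rounds, and $z\in E$ in every fruitful round.

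At most $N$ strings lie within Hamming distance $t$ of a given string on a block. Each choice of $v|_{B_j}$ determines a $B_{J-j}$-face, which has at most $N$ policies that are $(J-j)$-small. Hence

$$|E|\le2^\ell N^2.$$

For a fixed $v$, a fruitful round can end at $z=v$ only if $y$ has a light pattern within distance $t$ of the corresponding pattern of $v$. This has probability at most $qN\delta$.

List the possible fruitful outcomes as $v_1\prec v_2\prec\cdots$, with probabilities $f_1,f_2,\dots$ summing to $f$. All of them lie strictly above $x$. Let $\Phi$ be the number of $v\in E$ with $x\prec v\preceq z$ if the round is fruitful, and $0$ otherwise. Since each $f_i\le qN\delta$, the conditional expectation of $\Phi$ is at least

$$\sum_i i f_i\ \ge\ \sum_i f_i\,\frac{f_1+\dots+f_i}{qN\delta}\ \ge\ \frac{f^2}{2qN\delta}.$$

The intervals $(x,z]$ of different rounds are disjoint, so the values of $\Phi$ sum to at most $|E|$. It follows that

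$$\mathbb E\Bigl[\sum e^2\Bigr]\le q^2\cdot2qN\delta\cdot2^\ell N^2=K.$$

By the Cauchy–Schwarz inequality, $\mathbb E[\sum e]\le\sqrt{\alpha K}\le\sqrt{K/\eta}$. Combining this with (1)–(3),

$$\eta\alpha^*+\eta^2\beta^*\le\tau(1+2\eta)+\sqrt{\eta K}\le\tau+3\sqrt{\eta K}=\frac{h}{2H}.\qquad\square$$

**Corollary 8.** *CLIMB$([q],\ell^*)$ returns a $[q]$-small policy with probability at least $1/2$.*

*Proof.* There are at most $qk^q<2^{\ell^*}$ patterns in all. Apply Lemma 7 to the set of all patterns, which traps every $[q]$-rich policy. □

## 5 Writing in a Policy

Consider a string $x\in A^m$ with $m\le n$. An *offer* is a set of positions, each with one alternative action different from its current one. A *variant* of $x$ adopts the alternatives on some subset of the offer. We want to encode a message by choosing a variant, for a reader who knows neither $x$ nor the offer.

We first store a short key, and then let the key say where the message is. This follows constructions for bit-fixing sources [Gabizon *et al.*, 2006; Gabizon and Shaltiel, 2012]. We give full proofs because we need an arbitrary number of actions. Let $r=\lceil\log_2k\rceil$.

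**Lemma 9.** *For an integer $M\ge1$, let $D=4r(r+1)^2(M+2r)$. There is a function $\mathrm{Key}:A^m\to\mathbb Z_M$ that takes every value on the variants of any string under any offer of size $2rD$. Evaluating it, and finding a variant with a given value, take time polynomial in $n$, $r$, and $M$.*

*Proof.* Write actions in binary. Let $W(x)\in\mathbb Z^r$ count, for each of the $r$ bits, the positions of $x$ at which that bit is 1. For $W\in\mathbb R^r$, define

$$\varphi(W)=\sum_{c=1}^r\operatorname{dist}(W_c,D\mathbb Z)^2,\qquad \mathrm{Key}(x)=\Bigl\lfloor\frac{\varphi(W(x))}{rD}\Bigr\rfloor\bmod M.$$

The function $\varphi$ is $rD$-Lipschitz in the maximum norm, so changing one position changes the floor by at most 1. It is therefore enough to find two variants whose values of $\varphi$ differ by at least $MrD$. Moving between them one position at a time produces every key.

Each alternative adds a non-zero vector from $\{-1,0,1\}^r$ to $W(x)$. By the pigeonhole principle, $D$ of these vectors, say $d_1,\dots,d_D$, have the same non-zero entry in the same coordinate. Their sum $d$ satisfies $\|d\|_\infty=D$.

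Consider $\varphi(W(x)+sd)$ for $s\in[0,1]$. Each coordinate contributes at most one breakpoint in $(0,1)$. Hence, on an interval of length at least $1/(r+1)$, the function is a quadratic with leading coefficient $\|d\|_2^2\ge D^2$. Its value at one endpoint exceeds its value at the midpoint by at least

$$\frac{D^2}{4(r+1)^2}=rD(M+2r).$$

For each of these two values of $s$, consider the system $\sum_i z_id_i=sd$ with $0\le z_i\le1$. It has the solution $z_i=s$, and only $r$ equations. Gaussian elimination yields a solution with at most $r$ fractional entries. Rounding these gives a variant whose vector $W$ is within $r$ of $W(x)+sd$ in the maximum norm. This changes $\varphi$ by at most $r^2D$, so the two variants still differ by at least $MrD$. □

**Lemma 10.** *There are an integer $w=\lambda^{O(1)}$ and a function $\mathrm{Read}:A^m\to\{0,1\}^{4\lambda}$ that takes every value on the variants of any string under any offer of size $w$. Evaluating it, and finding a variant with a given value, take polynomial time.*

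*Proof.* Put $b=4\lambda$ and $w_0=2b^2+1$. A key consists of:

- an index $i_0$ of one of the $\lambda$ binary digits of a position;
- an index $c$ of one of the $r$ bits of an action;
- one of the $\lambda w_0^2$ smallest primes $p>b$, and coefficients $g_0,g_1\in\mathbb Z_p$.

The number $M$ of keys is $\lambda^{O(1)}$. Identify them with $\mathbb Z_M$, take $D$ from Lemma 9, and set $w=1+\lambda\max(2rD,\,rw_0)$.

To evaluate $\mathrm{Read}(x)$, first compute $\mathrm{Key}(x)$. Place each position $i$ whose digit $i_0$ is 0 in bucket $((g_1i+g_0)\bmod p)\bmod b$. For each bucket, output the parity of bit $c$ over the actions in that bucket.

Now fix an offer of size $w$. At most one offered position agrees with the majority of the offer in every digit, with ties broken arbitrarily. So some digit $i_0$ has a minority of size at least $(w-1)/\lambda$. This digit splits the offer into parts $F_0$ and $F_1$, according to its value, each of size at least $\max(2rD,rw_0)$.

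In $F_0$, choose $w_0$ positions whose alternatives all change the same bit $c$. The product of their pairwise differences is less than $2^{\lambda w_0^2}$, so some permitted prime $p$ divides none of the differences. For uniformly random $g_0,g_1$, the buckets of these positions are pairwise independent, and each bucket has probability at least $1/(2b)$. By Chebyshev's inequality, a given bucket receives none of the positions with probability at most $2b/w_0$. Since $2b^2<w_0$, some choice of $g_0,g_1$ reaches every bucket. We find it by enumeration.

Use one of these positions in each bucket to set the required parity. Then use $F_1$ and Lemma 9 to set the key. The second step leaves the parities unchanged, since no position of $F_1$ lies in a bucket. □

We interpret the output of Read as a pair of integers of $2\lambda$ bits each.

## 6 Self-Recording PI

### 6.1 The Randomised Rule

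Fix $t=2w+1$. SRPI simulates the following *main loop*: while $\pi$ is not $[q]$-small, call CLIMB$([q],\ell^*)$.

**Control state.** Immediately after a switch, the position of the main loop is described by a list

$$(j_1,\ell_1),\dots,(j_m,\ell_m),\qquad \ell^*\ge\ell_1\ge\dots\ge\ell_m\ge1,$$

and one flag. The list names the frozen blocks in order, each with the parameter $\ell$ of the call that froze it. The flag says whether the switch was made at line 2 or at line 8. In the latter case, the block just drawn is included as $j_m$.

These data determine all active calls. Put $\ell_0=\ell^*$ and $J_i=[q]\setminus\{j_1,\dots,j_i\}$.

- For $1\le i\le m$, the calls CLIMB$(J_{i-1},\ell)$ with $\ell_i<\ell\le\ell_{i-1}$ are at line 5.
- CLIMB$(J_{i-1},\ell_i)$ is at line 10 with $j=j_i$, except that for $i=m$ it has just completed line 8 if the flag says so.
- If the flag indicates line 2, the calls CLIMB$(J_m,\ell)$ with $1\le\ell\le\ell_m$ are at line 5, and CLIMB$(J_m,0)$ is at line 2.

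**Storage.** We keep the control state in the policy as a linked list. The *header* is Read applied to the whole policy. The *record at state $s$* is Read applied to the segment of the policy from the start of the block of $s$ through $s$.

The header holds the flag and a state $s_m\in B_{j_m}$. The record at $s_i\in B_{j_i}$ holds $(\ell_i,s_{i-1})$, where $s_0=0$ ends the list. A policy is *legible* if following these pointers gives distinct blocks, parameters in the stated order and range, and a valid flag, with $m\ge1$ if the flag indicates line 8.

**The rule.** Given $(\pi,T^\pi)$ with some improvable state, SRPI does the following. It offers each improvable state its least improving action.

1. If $\pi$ is $[q]$-small, switch the first improvable state and end the iteration.
2. Otherwise, resume the main loop from the stored control state if $\pi$ is legible, and start it afresh if not. Using fresh randomness, run it until it requests a switch.
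3. If the request comes from line 2, take the first $w+1$ improvable states in $B_J$. Switch the first, and use the other $w$ to write the new header.
4. If the request comes from line 8, take the first $2w+1$ improvable states in $B_j$, and let $s$ be the $w$-th. Use the first $w$ to write the new record at $s$. Switch the next one, and use the last $w$ to write the new header.

Step 2 always reaches a request, because $\pi$ is not $[q]$-small. The states needed in steps 3 and 4 exist because $\pi$ is not $J$-small and because $B_j$ is rich, respectively. In either case, all the changes together form a single non-empty switch of at most $t$ states.

**Theorem 11.** *SRPI is memoryless, switches at most $\lambda^{O(1)}$ states per iteration, and computes each switch in time polynomial in $n$ and $k$. On every $n$-state, $k$-action MDP, and on every AUSO of $A^n$, its expected number of iterations from any initial policy is at most*

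$$2^{\sqrt n\,\lambda^{O(1)}}=2^{\sqrt n\,\mathrm{polylog}(nk)}.$$

*Proof.* The rule uses only $\pi$, $T^\pi$, and fresh randomness. Between two switches, the main loop returns from at most $H+1$ calls and enters at most $H+1$. Its probabilities are rationals of polynomial length. With Lemma 10, this proves the first sentence.

Next we check that steps 3 and 4 store the correct control state. The new list is a prefix of the old one, extended by one entry in step 4. The records of this prefix lie in frozen blocks, which the switch does not touch. In step 4, all changes made after writing the new record are at states beyond $s$, so that record is preserved too. The header is written last. Thus, until a $[q]$-small policy is reached, SRPI follows the main loop exactly, with switches of the kind allowed in Section 4.

Divide the run into epochs. An epoch begins at the initial policy or just after an application of step 1, and ends on reaching a $[q]$-small policy. By Lemma 3 and Theorem 1, there are at most $N$ epochs.

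An epoch may begin with an arbitrary legible control state, which describes at most $H+1$ active calls. By Lemma 5, completing them costs at most $(H+1)\Lambda_H$ switches in expectation. By Corollary 8, the expected number of fresh top-level calls that follow is at most 2. Each costs at most $\Lambda_H$ in conditional expectation. The expected total is therefore at most

$$N\bigl((H+3)\Lambda_H+1\bigr).$$

Finally, $\log N$ and $\log(1/\eta)$ are $\lambda^{O(1)}$, while $H=O(\sqrt n\,\lambda)$. Substituting into $\Lambda_H=2N^q(2/\eta^2)^H$ gives the bound. □

### 6.2 A Deterministic Rule

On MDPs the randomness can be removed, in the manner of Adleman [1978]. We use the following fact [Warren, 1968; Pollack and Roy, 1993]. For an absolute constant $C$, any $m$ real polynomials of degree at most $d\ge1$ in $v$ variables realise at most $(Cdm)^v$ sign vectors in $\{-,0,+\}^m$.

**Theorem 12.** *For all $n,k\ge2$, there exists a deterministic memoryless rule that takes at most $2^{\sqrt n\,\mathrm{polylog}(nk)}$ iterations on every $n$-state, $k$-action MDP, from every initial policy.*

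*Proof.* Let $L$ be the bound of Theorem 11, rounded up. It holds from every policy, and SRPI is a Markov chain. By Markov's inequality, a run exceeds $2Li$ iterations with probability at most $2^{-i}$.

For each possible input $(\pi,T)$, independently draw one output of SRPI. The resulting table is a deterministic memoryless rule. A run never repeats a policy, so on a fixed MDP and initial policy, the run of this random table has the same distribution as that of SRPI.

The map $\pi\mapsto T^\pi$ is determined by the signs of the $nk^{n+1}$ expressions

$$\det(I-\gamma P_\pi)\,\bigl(Q^\pi(s,a)-V^\pi(s)\bigr),$$

since the determinant is positive. By Cramer's rule, these are polynomials of degree $O(n)$ in the $2n^2k+1$ parameters of the MDP. Hence there are only $2^{O(n^3k\log k)}$ combinations of such a map with an initial policy. For a suitable $i=O(n^3k\log k)$, a union bound shows that some table finishes within $2Li$ iterations on all of them. □

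## 7 Conclusion

A Markov chain on policies, guided only by the current policy and its improving actions, can solve every MDP in $2^{\sqrt n\,\mathrm{polylog}(nk)}$ expected iterations. The exponential lower bounds known for particular memoryless rules therefore cannot extend to the whole class, even on AUSOs.

The result is asymptotic. We have not optimised the power of the logarithm, and we do not propose SRPI for practical use. When $k$ is exponentially large in $n$, the earlier bound of $(2+\ln(k-1))^n$ is smaller. The deterministic rule of Theorem 12 is not explicit, and its guarantee covers only MDPs.

SRPI relies on reading the labels of the current actions and on switching several states at once. It remains open whether a memoryless rule can be subexponential on all AUSOs if it sees only the set of improvable states, or if it switches one state at a time.

## References

[Adleman, 1978] Leonard Adleman. Two theorems on random polynomial time. In *Proc. FOCS*, 1978.

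[Baligács *et al.*, 2026] Júlia Baligács, Yann Disser, and Nils Mosis. Finding the sink of an acyclic unique sink orientation takes superpolynomial time. arXiv:2612.37748, 2026.

[Friedmann *et al.*, 2011] Oliver Friedmann, Thomas Dueholm Hansen, and Uri Zwick. Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. In *Proc. STOC*, 2011.

[Gabizon *et al.*, 2006] Ariel Gabizon, Ran Raz, and Ronen Shaltiel. Deterministic extractors for bit-fixing sources by obtaining an independent seed. *SIAM Journal on Computing*, 36(4), 2006.

[Gabizon and Shaltiel, 2012] Ariel Gabizon and Ronen Shaltiel. Invertible zero-error dispersers and defective memory with stuck-at errors. In *Proc. RANDOM*, 2012.

[Gärtner, 1995] Bernd Gärtner. A subexponential algorithm for abstract optimization problems. *SIAM Journal on Computing*, 24(5), 1995.

[Gärtner, 2002] Bernd Gärtner. The Random-Facet simplex algorithm on combinatorial cubes. *Random Structures and Algorithms*, 20(3), 2002.

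[Gärtner *et al.*, 2008] Bernd Gärtner, Walter D. Morris Jr., and Leo Rüst. Unique sink orientations of grids. *Algorithmica*, 51(2), 2008.

[Gupta and Kalyanakrishnan, 2017] Anchit Gupta and Shivaram Kalyanakrishnan. Improved strong worst-case upper bounds for MDP planning. In *Proc. IJCAI*, 2017.

[Hansen *et al.*, 2014] Thomas Dueholm Hansen, Mike Paterson, and Uri Zwick. Improved upper bounds for Random-Edge and Random-Jump on abstract cubes. In *Proc. SODA*, 2014.

[Hansen and Zwick, 2026] Thomas Dueholm Hansen and Uri Zwick. An improved randomized algorithm for finding sinks of acyclic unique sink orientations of the binary hypercube. Preprint, 2026.

[Howard, 1960] Ronald A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[Kalai, 1992] Gil Kalai. A subexponential randomized simplex algorithm. In *Proc. STOC*, 1992.

[Kalyanakrishnan *et al.*, 2016a] Shivaram Kalyanakrishnan, Utkarsh Mall, and Ritish Goyal. Batch-switching policy iteration. In *Proc. IJCAI*, 2016.

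[Kalyanakrishnan *et al.*, 2016b] Shivaram Kalyanakrishnan, Neeldhara Misra, and Aditya Gopalan. Randomised procedures for initialising and switching actions in policy iteration. In *Proc. AAAI*, 2016.

[Kuznetsov and Tsybakov, 1974] A. V. Kuznetsov and B. S. Tsybakov. Coding in a memory with defective cells. *Problemy Peredachi Informatsii*, 10(2), 1974.

[Mansour and Singh, 1999] Yishay Mansour and Satinder Singh. On the complexity of policy iteration. In *Proc. UAI*, 1999.

[Matoušek *et al.*, 1996] Jiří Matoušek, Micha Sharir, and Emo Welzl. A subexponential bound for linear programming. *Algorithmica*, 16(4/5), 1996.

[Melekopoglou and Condon, 1994] Mary Melekopoglou and Anne Condon. On the complexity of the policy improvement algorithm for Markov decision processes. *INFORMS Journal on Computing*, 6(2), 1994.

[OpenAI, 2026] OpenAI. Strongly polynomial linear programming. Preprint, November 2026.

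[Pollack and Roy, 1993] Richard Pollack and Marie-Françoise Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I*, 316, 1993.

[Puterman, 1994] Martin L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[Schurr and Szabó, 2005] Ingo Schurr and Tibor Szabó. Jumping doesn't help in abstract cubes. In *Proc. IPCO*, 2005.

[Taraviya and Kalyanakrishnan, 2019] Meet Taraviya and Shivaram Kalyanakrishnan. A tighter analysis of randomised policy iteration. In *Proc. UAI*, 2019.

[Warren, 1968] Hugh E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

[Zwick, 2026] Uri Zwick. Improved subexponential analysis of the Random-Action-Removal algorithm for 2-player turn-based games and non-binary AUSOs. arXiv:2607.06334, 2026.
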